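# Sharp Independence Thresholds for Maxout Switch Density

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper [1] shows that a rank-$K$ Maxout unit with iid candidates, bounded conditional bias density, and finite weight variance has expected switch density $O(K)$. For Gaussian candidates the order is $\sqrt{\log K}$. We determine how far its independence assumption can be relaxed to $k$-wise independence. For identically distributed candidates and every $2\le k\le K$, we find the optimal constant, as a supremum over joint laws and paths. For fixed $k$, its order is $K^2$ when $k=2,3$, $K\log K$ when $k=4,5$, and $K$ when $k\ge6$. The Gaussian orders are $K^2$, $K$, $(\log K)^{3/2}$, and $\sqrt{\log K}$, the last beginning at $k=8$. For Gaussian straight probes of spherical length between $K^{-2}$ and $\pi$, we also determine the largest expected switch count up to factors depending only on $k$. In particular, $K$ three-wise independent standard Gaussian points in the plane always have $\Theta(\sqrt{\log K})$ hull vertices in expectation, while the worst case under pairwise independence is $\Theta((\log K)^{3/2})$.

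## 1 Introduction

A Maxout unit outputs the largest of $K$ affine candidates [5]. Its complexity along a path can be measured by how often the winner changes. Goujon, Etemadi, and Unser [6] bounded the expected density of these switches by $O(K^2)$ and conjectured a linear bound. The paper [1] proves the conjecture with the sharp coefficient $K/\sqrt3$, and obtains an exact Gaussian coefficient $c_K\sim\sqrt{2\log K/\pi}$. It closes by asking for sharp visibility inequalities when the candidates are dependent.

The two bounds use different amounts of randomness. The quadratic bound involves two candidates at a time, so pairwise independence suffices for it. The linear bound multiplies the probabilities that each of the other $K-2$ candidates lies below a crossing. We study the whole scale of $k$-wise independence between these hypotheses.

Our first result gives the optimal constants for every $K$ and $k$. The quadratic order cannot be improved under three-wise independence. The least $k$ that guarantees the linear law is six, and the least $k$ that guarantees the Gaussian order is eight. The examples have fully independent weights; only the biases are coupled.

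As in [1], these constants are approached on shrinking segments. Our second result treats Gaussian straight probes of prescribed spherical length $\ell\ge K^{-2}$, with matching bounds for every fixed $k$. On short probes the worst-case count has length exponent $1/3$ for $k=2,3$ and $2/3$ for $k=4,5$. On the whole line, three-wise independence already gives the iid order, while pairwise independence can lose a factor of order $\log K$ and no more.

We use the pair-crossing formulas of [1] and known estimates for $k$-wise independent events [2, 11]. The main new work is in the constructions, which make near-ties visible at the top while preserving all $k$-dimensional marginals exactly.

## 2 Setup and main results

This section fixes the model and states first the optimal density constants and then the fixed-length law. Let
$$M_K(x)=\max_{1\le j\le K}(W_j^\top x+\beta_j),\qquad x\in\mathbb R^d .$$
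The candidates $(W_j,\beta_j)$ always have a common law. They are *$k$-wise independent* if every $k$ of them are mutually independent.

Let $\gamma:[0,L]\to\mathbb R^d$ be a deterministic rectifiable path parameterized by arclength, with $0<L<\infty$. Put $f_j(s)=W_j^\top\gamma(s)+\beta_j$. Following [1, Definition 2.1], we call $s\in(0,L)$ a *switch* if exactly two scores attain the maximum there and their difference changes sign. We write $\mathrm{kt}^\gamma$ for the number of switches and $\lambda^\gamma=\mathrm{kt}^\gamma/L$.

We consider two classes of common laws.

- **(D)** Given $W$, the bias has a density bounded by $B$, and $\operatorname{Cov}(W)\preceq\sigma_w^2I_d$.
- **(G)** The pair $(W,\beta)$ is Gaussian with covariance $\Omega$, and $\Omega^{1/2}(\gamma(s),1)\ne0$ for all $s$. We let $\psi(s)$ be this vector divided by its norm. The *spherical length* $\ell$ is the length of $\psi$.

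**Open problem 2.1 (Rank laws under limited independence).** What are the optimal switch bounds in classes (D) and (G) for $k$-wise independent candidates? Which $k$ restore the iid orders?

Let $v^+_{n,r}(p)$ and $v^-_{n,r}(p)$ be the largest and smallest probability that none of $n$ events occurs, when the events are $r$-wise independent and each has probability $p$. For $r=0$ nothing is prescribed, not even the marginals, so $v^+=1$ and $v^-=0$ if $n\ge1$. For $n=0$ both equal one. Adding or deleting occurrences independently shows that $v^\pm_{n,r}$ is $n$-Lipschitz in $p$.

Write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. Define
$$a_{K,k}=\frac{K(K-1)}{\sqrt3}\int_0^1v^+_{K-2,k-2}(p)\,dp,\qquad
c^\pm_{K,k}=\frac{K(K-1)}{\sqrt\pi}\int_{\mathbb R}\phi(y)^2\,v^\pm_{K-2,k-2}(\bar\Phi(y))\,dy .$$

**Theorem 2.2 (Optimal constants).** *Let $2\le k\le K$, and let the candidates be $k$-wise independent. Under (D),*
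$$\mathbb E\lambda^\gamma\le a_{K,k}B\sigma_w. \tag{2.1}$$
*Under (G),*
$$c^-_{K,k}\,\ell\le\mathbb E\,\mathrm{kt}^\gamma\le c^+_{K,k}\,\ell. \tag{2.2}$$
*For every $d\ge1$, none of the three constants can be improved. This remains true for straight segments, with all $Kd$ weight coordinates iid and independent of the bias vector.*

At $k=K$ we recover the constants $K/\sqrt3$ and $c_K$ of [1]. At the other end, $a_{K,2}=\frac2{\sqrt3}\binom K2$ and $a_{K,3}=\frac1{\sqrt3}\binom K2$.

From now on, $c$, $C$, and the constants in $\asymp$ depend only on $k$.

**Corollary 2.3 (Independence thresholds).** *For fixed $k$ and $K\to\infty$, the orders are as follows.*

| $k$ | $2,3$ | $4,5$ | $6,7$ | $\ge8$ |
|---|---|---|---|---|
| $a_{K,k}$ | $K^2$ | $K\log K$ | $K$ | $K$ |
| $c^+_{K,k}$ | $K^2$ | $K$ | $(\log K)^{3/2}$ | $(\log K)^{1/2}$ |

*Moreover, $c^-_{K,k}\asymp\sqrt{\log K}$ for $k\ge3$.*

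Now let $\gamma$ be straight and assume (G). Then $\psi$ follows a great-circle arc, and only the projections of the standardized candidates onto its plane matter. Hence $\mathrm{kt}^\gamma$ is the switch count of
$$\theta\mapsto\max_j Z_j^\top(\cos\theta,\sin\theta),\qquad 0<\theta<\ell, \tag{2.3}$$
where the $Z_j\sim N(0,I_2)$ are $k$-wise independent. Every such planar sample arises already for $d=1$, and $\ell=\pi$ corresponds to the whole line. Let $S_k(K,\ell)$ be the supremum of the expected count over these samples.

**Theorem 2.4 (Gaussian straight probes).** *Fix $k\ge2$. Let $K$ be sufficiently large, let $K^{-2}\le\ell\le\pi$, and put $t=\ell\sqrt{\log K}$. Then*
$$S_k(K,\ell)\asymp\begin{cases}
\max\{t,t^{1/3}\}\log K,&k=2,\\
\max\{t,t^{1/3}\},&k=3,\\
\max\{t,t^{2/3}\},&k=4,5,\\
t\,\max\{1,\log(1/t)\},&k=6,7,\\
t,&k\ge8.
\end{cases}$$

For comparison, iid candidates give $c_K\ell\asymp t$. Long probes yield a threshold for the Rényi–Sulanke law [12].

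**Corollary 2.5 (Gaussian polygons).** *Let $f_0$ be the number of vertices of the convex hull of $K$ standard Gaussian points in the plane, with $K$ large. Every three-wise independent sample has $\mathbb Ef_0\asymp\sqrt{\log K}$. Over pairwise independent samples, $\sup\mathbb Ef_0\asymp(\log K)^{3/2}$.*

Sections 3–5 prove Theorem 2.2 and Corollary 2.3. Sections 6–8 prove the remaining two results. We abbreviate $H=\log K$ and use Mills' ratio in the following form, with $p=\bar\Phi(y)$:
$$\phi(y)\le Cp\sqrt{\log(e/p)},\qquad\text{and}\qquad\phi(y)\ge cp\sqrt{\log(e/p)}\quad\text{if }p\le\tfrac12. \tag{2.4}$$

## 3 Visible crossings under limited independence

We first prove the inequalities in Theorem 2.2. Locating a crossing uses two degrees of independence, and the other $k-2$ control its visibility. In this section and the next, $v^\pm=v^\pm_{K-2,k-2}$.

*Proof of (2.1) and (2.2).* Fix a pair of candidates. They are independent, so their scores almost surely agree at finitely many parameters, all interior and transverse [1, Lemmas 3.1 and 6.1]. Given the pair, the other candidates are almost surely $(k-2)$-wise independent with the common law, a vacuous statement if $k=2$. A crossing at parameter $s$ and height $y$ is therefore a switch with conditional probability between $v^-(p)$ and $v^+(p)$, where $p=\mathbb P(f_1(s)\ge y)$.

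Assume (D). Let $g(\cdot\mid W)\le B$ be the conditional bias density. Put $A=W^\top\dot\gamma(s)$ and $G=g(y-W^\top\gamma(s)\mid W)$, so that $h_s(y)=\mathbb EG$ is the score density. The area formula [4, Theorem 3.2.3], applied as in [1, Section 3] to the map from $(s,y)$ to the two biases, gives the crossings of the pair the intensity
$$R_s(y)=\mathbb E\big[|A-A'|\,GG'\big]$$
with respect to $ds\,dy$. Primes denote an independent copy.

We use the threshold splitting of [1, Lemma 4.1]. For $r\in\mathbb R$, put $p_r=\mathbb P(A>r)$, $q^+=\mathbb E[G;A>r]$, and $q^-=\mathbb E[G;A\le r]$. Since $q^+\le Bp_r$ and $q^-\le B(1-p_r)$,
$$q^+q^-=p_rq^+q^-+(1-p_r)q^+q^-\le Bp_r(1-p_r)h_s(y).$$
Integrating over $r$, and using $\mathbb E|A-A'|\le\frac2{\sqrt3}\sqrt{\operatorname{Var}A}$ [1, Lemma 4.2], we obtain
$$R_s(y)=2\int q^+q^-\,dr\le Bh_s(y)\,\mathbb E|A-A'|\le\tfrac2{\sqrt3}B\sigma_wh_s(y).$$
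Multiply by $v^+(p)$, change variables from $y$ to $p$, integrate over $s$, and sum over pairs. This gives (2.1).

Under (G), the scores are ordered as the numbers $Z_j^\top\psi(s)$, with standard Gaussian vectors $Z_j$. By the spherical Crofton formula [1, Lemma 6.1], the expected number of zeros of $(Z_1-Z_2)^\top\psi$ is $\ell/\pi$. Since $Z_1+Z_2$ is independent of $Z_1-Z_2$, the normalized height at each zero has conditional density $2\sqrt\pi\,\phi(y)^2$. Averaging $v^\pm(\bar\Phi(y))$ and summing over pairs gives (2.2). $\square$

## 4 Collisions and sharpness of the constants

Sharpness requires the other candidates to follow an extremal law whenever a pair is nearly tied. We arrange this with a signed perturbation that no $k$ coordinates can detect.

Partition $(0,1)$ into finitely many intervals, called *types*. Divide each type into $Q$ equal cells, numbered by *labels* $1,\dots,Q$. A signed measure on type and label vectors defines one on $(0,1)^K$, by placing the coordinates independently and uniformly in their cells. Let $\mathsf P$ be the uniform law on $(0,1)^K$. Under $\mathsf P$, the labels are iid uniform and independent of the types.

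For a set $I$ of indices and a pair $e\subseteq I$, define two laws on label vectors:

- $\mathsf D_I$ is uniform on the vectors with distinct labels on $I$.
- $\mathsf T_{I,e}$ is uniform on the vectors in which $e$ is the only pair in $I$ sharing a label.

If $|I|^2\le Q$, these two sets have $\mathsf P$-probability at least $1/2$ and $1/(2Q)$, respectively.

**Lemma 4.1 (Undetectable collision).** *Distinguish some of the types, and let $I(x)$ be the set of indices with a distinguished type in the type vector $x$. Let $\omega$ be a signed measure on the vectors $x$ with $e\subseteq I(x)$ and $|I(x)|\le Q$. Suppose its marginal on every $k$-set containing $e$ vanishes. Then all $k$-dimensional marginals of*
$$\omega(dx)\,\big(\mathsf T_{I(x),e}-\mathsf D_{I(x)}\big)$$
*vanish.*

*Proof.* Let $|S|=k$. If $e\not\subseteq S$, both label laws restrict to the uniform law on labelings of $S$ that are injective on $I(x)\cap S$, so they cancel. If $e\subseteq S$, their restrictions depend on $x$ only through $I(x)\cap S$, which is determined by $x_S$. Summing over the other coordinates of $x$ then gives zero. $\square$

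*Proof of sharpness in Theorem 2.2.* We construct the biases and then compute the switch intensity at the origin.

Let $\rho$ be a uniform density of height $B$ in case (D), and let $\rho=\phi$ in case (G). Write $\bar F$ for its upper tail and put $\beta_j=\bar F^{-1}(U_j)$. Use $R$ types of equal length, numbered from the left, all distinguished. A larger type means a smaller bias.

Let $\mathsf X$ be the uniform law on type vectors. For $e=\{i<j\}$, define a law $\mathsf E_e$ as follows. Choose $x_i,x_j$ independently and uniformly. If $x_i=a$ with $1<a<R$, let the events $\{x_l\le a\}$, $l\notin e$, form a family attaining $v^+(a/R)$. Given these events, choose the $x_l$ independently and uniformly in their allowed ranges. If $a\in\{1,R\}$, choose the other types iid uniform.

Then $\mathsf E_e-\mathsf X$ satisfies the hypothesis of Lemma 4.1. Let $\tau\le1/Q$ be the $\mathsf P$-probability that $e$ is the only pair sharing a label, and set
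$$\mathsf P^*=\mathsf P+\tau\sum_e(\mathsf E_e-\mathsf X)\otimes(\mathsf T_{[K],e}-\mathsf D_{[K]}).$$
Where $e$ is the only pair sharing a label, $\mathsf P^*$ equals $\tau\,\mathsf E_e\otimes\mathsf T_{[K],e}\ge0$. Where all labels are distinct, it is nonnegative for large $Q$, because $\mathsf X$ charges every type vector. Elsewhere it equals $\mathsf P$. Thus $\mathsf P^*$ is a $k$-wise independent law for $(U_j)$. The biases have a bounded density $f$ relative to the iid law, constant on products of cells.

Independently, take iid weight coordinates, uniform with variance $\sigma_w^2$ or standard normal. Let $\gamma(s)=se_1$ for $0\le s\le\varepsilon$, and write $A_j=W_j^\top e_1$. With iid $\beta_l^0\sim\rho$, the expected number of switches of the pair $\{1,2\}$ is
$$\int_0^\varepsilon\!\!\int\mathbb E\Big[|A_1-A_2|\,\rho(y-sA_1)\rho(y-sA_2)\,f(y-sA_1,y-sA_2,\beta^0_3,\dots,\beta_K^0)\prod_{l\ge3}\mathbf 1_{\{\beta_l^0+sA_l<y\}}\Big]dy\,ds .$$
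After shifting $y$ by $sA_1$, the integrand is at most $\|f\|_\infty\|\rho\|_\infty|A_1-A_2|\rho(y)$. Divided by $\varepsilon$, the expression therefore tends to
$$\mathbb E|A_1-A_2|\int\rho(y)^2P_y\,dy,\qquad P_y=\mathbb E\Big[f(y,y,\beta^0_3,\dots,\beta^0_K);\ \max_{l\ge3}\beta_l^0<y\Big]. \tag{4.1}$$

Suppose $\bar F(y)$ has type $a$, with $1<a<R$. With probability at least $1-K^2/Q$, no further pair shares a label, and then $f=d\mathsf E_{\{1,2\}}/d\mathsf X$. Otherwise $f=1$. Hence
$$P_y\ge(1-K^2/Q)\,v^+(a/R).$$
For the lower constant, define $\mathsf E_e$ instead by making the events $\{x_l<a\}$ attain $v^-((a-1)/R)$. The same reasoning gives $P_y\le v^-((a-1)/R)+K^2/Q$.

Sum (4.1) over pairs, let $Q\to\infty$, and then let $R\to\infty$. In the uniform case $\mathbb E|A_1-A_2|=2\sigma_w/\sqrt3$. In the Gaussian case it is $2/\sqrt\pi$, and $\ell=\arctan\varepsilon$. The limits are the three stated constants. $\square$

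## 5 Rank orders

The order of $v^+_{n,r}$ for fixed $r$ is known [2, 11]. We include a short derivation because Section 7 needs the signed measures it produces.

We use one elementary fact. For a uniformly random $i$-subset of $[n]$, the probability of any membership pattern on $r$ fixed indices is a polynomial in $i$ of degree at most $r$. So if signed weights on the sizes $i$ annihilate these polynomials, the corresponding mixture of uniform subsets has vanishing $r$-dimensional marginals.

**Lemma 5.1 (Moving mass to an extreme count).** *Fix $r\ge0$ and $z\in\{0,2\}$. Let $b$ be the $\mathrm{Bin}(n,p)$ law, with $p\le1/4$ and $\Lambda=np$ sufficiently large in terms of $r$. There are a measure $\xi_z\ge\delta_z$ on the integers of $[z,3\Lambda]$, not depending on $r$, and a signed measure $\eta_{z,r}$ on the integers of $[\Lambda/2,2\Lambda]$, such that*
$$|\eta_{z,r}|\le C_r\Lambda^rb$$
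*and $\xi_z-\eta_{z,r}$ annihilates all polynomials of degree at most $2r+1$.*

*Proof.* Put $h=\lfloor\sqrt\Lambda\rfloor$, and let $x$ range over the $h$ integers following $\lfloor\Lambda\rfloor$. Lagrange interpolation gives
$$P(z)+P(2x-z)=\sum_{|j|\le r}w_{x,j}P(x+jh)\qquad(\deg P\le2r),$$
with $|w_{x,j}|\le C_r(\Lambda/h)^{2r}\le C_r'\Lambda^r$ and $w_{x,j}=w_{x,-j}$. Both sides vanish for $P(u)=(u-x)^{2r+1}$, so the identity extends to degree $2r+1$.

Define $\xi_z$ and $\eta_{z,r}$ by averaging the two sides over $x$. The nodes $x+jh$ are distinct and lie within $(r+2)\sqrt\Lambda$ of $\Lambda$. Stirling's formula gives $b\ge c_r/h$ there, which proves the bound. $\square$

*Proof of Corollary 2.3.* For fixed $j$ and $r=\lfloor j/2\rfloor$, we claim that
$$v^+_{n,j}(p)\le C(1+np)^{-r},\qquad\text{and}\qquad v^+_{n,j}(p)\ge c(1+np)^{-r}\quad\text{if }p\le\tfrac14. \tag{5.1}$$
The upper bound is Markov's inequality for the $2r$-th central moment of the number of events, which equals its binomial value. For bounded $np$, independent events give the lower bound. For large $\Lambda=np$, draw the number of events from $b+c\Lambda^{-r}(\xi_0-\eta_{0,r})$ and choose a uniform subset of that size.

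Put $m=\lfloor k/2\rfloor$. By (5.1) and (2.4),
$$a_{K,k}\asymp K^2\int_0^1(1+Kp)^{1-m}dp,\qquad c^+_{K,k}\asymp K^2\int_0^1p\sqrt{\log(e/p)}\,(1+Kp)^{1-m}dp .$$
These integrals give the table. For $k\ge3$, the union bound gives $v^-_{K-2,k-2}(p)\ge1/2$ when $p\le1/(2K)$. Hence $c^-_{K,k}\ge c\sqrt H$, while $c^-_{K,k}\le c_K$. $\square$

## 6 Upper bounds on straight probes

On a straight probe the envelope is convex, so many switches force nearly parallel lines. We combine this with (5.1) to prove the upper bounds in Theorem 2.4.

By rotation invariance and subdivision into $\lceil t\rceil$ arcs, it suffices to treat $t\le1$. Write $Z_j=(V_j,A_j)$ and $\delta=\tan\ell$, so that $t\le\delta\sqrt H\le2t$. The scores in (2.3) are ordered as the lines $V_j+sA_j$, $0\le s\le\delta$. We bound the number of *breakpoints* of their upper envelope, which includes any triple ties.

For $q\in\{1,2,3\}$, $a\ge0$, and $p=\bar\Phi(y)\ge1/K$, we have
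$$\int_{y-\delta a}^\infty\phi^q\le Cp^qH^{(q-1)/2}e^{Ca}. \tag{6.1}$$
This is immediate for $p\ge1/2$, including $y=-\infty$. Otherwise $0<y\le\sqrt{2H}$, the integral is at most $\phi(y)^{q-1}p+\delta a\,\phi(y)^qe^{qy\delta a}$, and (2.4) applies.

Define $y_i$ by $\bar\Phi(y_i)=2^{-i}$, and put $\Lambda_i=K2^{-i}$, for $0\le i\le i_*=\lfloor\log_2K\rfloor$. The *inclination* of line $j$ is $\arctan A_j$. For $i\ge1$ and $\varepsilon>0$, we use two counts:

- $P_i(\varepsilon)$ counts pairs that cross in $[0,\delta]$ above height $y_{i-1}$ and have inclinations within $\varepsilon$.
- $T_i(\varepsilon)$ counts ordered triples of distinct lines whose inclinations are within $\varepsilon$ of each other, whose first two lines cross at some $s\in[0,\delta]$ above height $y_{i-1}$, and whose last two cross at some $s'\in[0,\delta]$ with $|s'-s|\le\varepsilon\delta$.

**Lemma 6.1 (Nearly parallel crossings).** *For $k\ge2$, $\mathbb EP_i(\varepsilon)\le C\Lambda_i^2t\varepsilon^2$. For $k\ge3$, $\mathbb ET_i(\varepsilon)\le C\Lambda_i^3t^2\varepsilon^5$.*

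*Proof.* Each pair or triple is independent. Given slopes $a_1,a_2,a_3$, substitute
$$V_1=y-sa_1,\qquad V_2=y-sa_2,\qquad V_3=y-sa_2-s'(a_3-a_2).$$
The Jacobian is $|a_1-a_2|$ for a pair and $|a_1-a_2||a_2-a_3|$ for a triple. Let $q\in\{2,3\}$ be the number of lines. By Hölder's inequality and (6.1), integration over $y>y_{i-1}$ contributes at most $C2^{-qi}H^{(q-1)/2}e^{C\sum|a_l|}$. The crossing times contribute at most $\delta$ for a pair and $2\varepsilon\delta^2$ for a triple.

Now use the inclinations as variables. We have $|a_l-a_{l'}|\le\varepsilon(1+a_l^2+a_{l'}^2)$, and the Gaussian densities absorb all polynomial and exponential factors. The region of integration has volume $O(\varepsilon^{q-1})$, so the slope integral is $O(\varepsilon^{2(q-1)})$. Multiplying by $K^q$ proves both bounds. $\square$

*Proof of the upper bounds in Theorem 2.4.* We estimate each height range in three ways and then sum.

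Let $N_i$ count the breakpoints with height in $(y_{i-1},y_i]$, and put $m=\lfloor k/2\rfloor$. Breakpoints above $y_{i_*}$ contribute at most $\mathbb EP_{i_*}(\pi)\le Ct$. If $N_i>0$, no candidate lies in $\{V>y_i,\ A\ge0\}$, a set of probability $2^{-i-1}$. By (5.1),
$$\mathbb P(N_i>0)\le C\Lambda_i^{-m}.$$
Conditioning on the crossing pair before using the same empty set gives
$$\mathbb EN_i\le C\Lambda_i^{1-m}\,\mathbb EP_i(\pi)\le Ct\Lambda_i^{3-m}. \tag{6.2}$$

The inclination of the envelope increases by at most $\pi$ in total. Therefore $N_i\le(\pi/\varepsilon)\mathbf 1_{\{N_i>0\}}+P_i(\varepsilon)$. For $k=2$, the choice $\varepsilon=\Lambda_i^{-1}t^{-1/3}$ gives $\mathbb EN_i\le Ct^{1/3}$. Summing over $i$ settles this case.

For $k\ge3$, match every breakpoint except the last with its successor on the envelope. At most $1/\varepsilon$ of these matches span a distance greater than $\varepsilon\delta$. At most $2\pi/\varepsilon$ have a combined turn greater than $\varepsilon$. Hence
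$$N_i\le(1+C/\varepsilon)\mathbf 1_{\{N_i>0\}}+T_i(\varepsilon).$$
Choosing $\varepsilon^6=\Lambda_i^{-m-3}t^{-2}$ yields
$$\mathbb EN_i\le C\big(\Lambda_i^{-m}+t^{1/3}\Lambda_i^{(3-5m)/6}\big). \tag{6.3}$$

Use (6.2) when $\Lambda_i\le t^{-1/3}$. For $m=1,2,3$, these levels sum to $O(t^{1/3})$, $O(t^{2/3})$, and $O(t\log(e/t))$, respectively. By (6.3), the other levels contribute $O(t^{m/3}+t^{(5m+3)/18})$, which is $O(t^{m/3})$ for $m\le3$. For $k\ge8$, the bound follows from Theorem 2.2 and Corollary 2.3. $\square$

## 7 Lower bounds for $k\ge3$

We now make the collision construction quantitative. Its rare events leave exactly two candidates in the upper tail, with almost equal intercepts.

*Proof of the lower bounds in Theorem 2.4 for $k\ge3$.* Independent candidates give order $t$. It remains to treat $t$ below a small constant and $k=2m+1$ with $m\in\{1,2,3\}$. Let $\delta=\tan\ell$. Take iid standard normal slopes $A_j$, independent of the intercepts $V_j=\bar\Phi^{-1}(U_j)$. We construct the law of $(U_j)$, check its positivity, and then count switches.

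Let the types be the intervals cut from $(0,1)$ by the points $2^i/K$, $i\ge0$, and take $Q=\lceil1/t\rceil$. A *scale* is a power of four $\Lambda\in[t^{-1/6},t^{-1/3}]$. Since $t\ge K^{-2}$, the number $p=\Lambda/K$ lies in $[K^{-1},K^{-1/3}]$. At this scale, distinguish the types in $(0,p]$, so that $I=\{j:U_j\le p\}$. Let $G$ be the type $(p/4,p/2]$.

For $2\le n\le3\Lambda$, let $\mathsf P_n$ be $\mathsf P$ conditioned on $|I|=n$. Define laws $\mathsf T_n$ and $\mathsf D_n$ in three steps:

1. Choose a uniformly random pair $e$.
2. Draw the types from $\mathsf P_n$, conditioned on both members of $e$ having type $G$.
3. Draw the labels from $\mathsf T_{I,e}$ or $\mathsf D_I$, respectively.

Let $\mathcal E_\Lambda$ be the event that exactly one pair in $I$ shares a label and both its members have type $G$. These events are disjoint for different scales, because the tail interval of a smaller scale lies in $(0,p/4]$. The conditioning in step 2 has probability $n(n-1)/(16K(K-1))$, and $n^2\le Q$ for small $t$. Therefore
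$$\mathsf D_n\le32\,\mathsf P_n,\qquad\mathsf T_n\le128\,Qn^{-2}\,\mathbf 1_{\mathcal E_\Lambda}\mathsf P_n. \tag{7.1}$$

Apply Lemma 5.1 to $b=\mathrm{Bin}(K,p)$ and $z=2$, and set
$$\Delta_\Lambda=32\sum_n(\xi_2-\eta_{2,m})(n)\,\mathsf P_n+\sum_n(\xi_2-\eta_{2,m-1})(n)\,(\mathsf T_n-\mathsf D_n).$$
The weights in the first sum annihilate polynomials of degree at most $k$, so that sum has vanishing $k$-dimensional marginals. The weights in the second annihilate polynomials of degree at most $k-2$. For fixed $e$, the resulting type measure therefore vanishes on each $k$-set containing $e$, and Lemma 4.1 applies. All $k$-dimensional marginals of $\Delta_\Lambda$ vanish.

By (7.1), the terms involving $\xi_2$ sum to at least $\mathsf T_2$, which we now write as $\mathsf T_2^\Lambda$. The bounds on $\eta_{2,m}$ and $\eta_{2,m-1}$ give
$$t\Lambda^{3-m}\Delta_\Lambda\ge t\Lambda^{3-m}\mathsf T_2^\Lambda-C\big(t\Lambda^3+\mathbf 1_{\mathcal E_\Lambda}\big)\mathsf P .$$
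Over all scales, $\sum t\Lambda^3\le2$ and $\sum\mathbf 1_{\mathcal E_\Lambda}\le1$. For a small constant $\varepsilon$, we obtain a $k$-wise independent probability law
$$\mathsf P^*=\mathsf P+\varepsilon\sum_\Lambda t\Lambda^{3-m}\Delta_\Lambda\ \ge\ \varepsilon\sum_\Lambda t\Lambda^{3-m}\mathsf T_2^\Lambda. \tag{7.2}$$

It remains to find a switch under $\mathsf T_2^\Lambda$. Two of the $U_j$ lie in one cell of $G$, and the others are independent and uniform on $(p,1)$. Put $y=\bar\Phi^{-1}(p)$. By (2.4), the two leading intercepts exceed $y+c_1/\sqrt H$ and differ by at most $C_1\delta$. With probability bounded below, the higher line has slope in $(0,1)$ and the lower has slope above $C_1+1$. They then cross in $(0,\delta)$ above height $y+c_1/\sqrt H$.

Another line can reach that height only if $A>c/t$ and $V>y-\delta A$. By (6.1) with $q=1$, the expected number of such lines is at most
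$$CKp\,\mathbb E\big[e^{CA};A>c/t\big]\le C\Lambda t\le\tfrac12 .$$
Given $e$, these lines are independent of the leading two. A switch thus occurs with probability at least $c$. By (7.2), $S_k(K,\ell)\ge ct\sum_\Lambda\Lambda^{3-m}$. For $m=1,2,3$, this has order $t^{1/3}$, $t^{2/3}$, and $t\log(1/t)$. $\square$

## 8 The pairwise independent construction

For $k=2$ we empty a Gaussian cap and place a long convex chain in it. Each of about $\log K$ radial scales then contributes equally. We first show that the resulting pair correlations can be cancelled exactly.

Let $\mu$ be the standard Gaussian law on $\mathbb R^2$. Put
$$O=\{|z|\ge4\},\qquad\nu=K\mu|_O,\qquad w(z)=e^{|z|^2/4}.$$
Then $\mu(O)\le\int_Ow\,d\mu=2e^{-4}$. For a symmetric kernel $g$ on $O^2$, taken up to null sets, define
$$\|g\|=\max\Big\{\sup|g|,\ \sup_x\frac1{w(x)}\int|g(x,y)|\,w(y)\,\nu(dy)\Big\}.$$
The constant kernel $1/K$ has norm at most one.

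An exchangeable sample $(Z_1,\dots,Z_K)$ *attains* $g$ if the law of $Z_1$ agrees with $\mu$ on $O$ and $(Z_1,Z_2)$ has $\mu^{\otimes2}$-density $1+g$ on $O^2$. Mixing samples averages their kernels. If a sample attains $0$, redraw its points outside $O$ independently from $\mu(\cdot\mid O^c)$. The result is pairwise independent with marginal $\mu$. All samples below are listed in uniformly random order.

**Lemma 8.1 (Small kernels are attained).** *There is an absolute $\varepsilon_0>0$ such that, for $K\ge4$, every symmetric kernel with $\|g\|\le\varepsilon_0$ is attained.*

*Proof.* We attain $g$ with a quadratic error and then remove the error by mixing.

Put $\varepsilon=\|g\|$, $n=\lfloor K/2\rfloor$, and $\vartheta=n(K-n)/(K(K-1))\ge1/4$. For $x,y\in O$, let
$$q_y(x)=\vartheta^{-1}g(x,y)\mathbf 1_{\{|x|>|y|\}}.$$
Since $w$ increases with the radius, $\int|q_y|\,d\nu\le4\varepsilon$. Extend $q_y$ to $O^c$ by the constant that makes $\mu(q_y)=0$. This constant is at most $8\varepsilon/K$ in absolute value. Thus $|q_y|\le4\varepsilon$ and $\mu(|q_y|)\le8\varepsilon/K$.

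Set $b_y=1-2|q_y|$ and $\kappa_y=\mu(b_y)^{1-n}$. For small $\varepsilon$, we have $0\le b_y\le1$ and $\kappa_y\le2$. Draw $X_1,\dots,X_n$ iid from $\mu$, and put
$$F_y=1+\kappa_y\sum_{i=1}^nq_y(X_i)\prod_{j\ne i}b_y(X_j).$$
The quantity $\sum_i2|q_y(X_i)|\prod_{j\ne i}b_y(X_j)$ is the probability of exactly one success in independent trials. Hence $0\le F_y\le2$. Given the $X_i$, draw $K-n$ further points independently, with $\mu$-density $F$ on $O$ and the remaining mass at the origin.

Because $\mu(q_y)=0$, we have $\mathbb EF_y=1$ and $\mathbb E[F_y\mid X_1=x]=1+q_y(x)$. Using primes for the index $y'$,
$$\operatorname{Cov}(F_y,F_{y'})=\kappa\kappa'\big[n\,\mu(qq')\mu(bb')^{n-1}+n(n-1)\mu(qb')\mu(q'b)\mu(bb')^{n-2}\big].$$
Here $|\mu(qb')|$ and $|\mu(q'b)|$ are at most $2\mu(|qq'|)$, and $K\mu(|qq'|)\le32\varepsilon^2$. Consequently
$$|\operatorname{Cov}(F_y,F_{y'})|\le CK\mu(|qq'|)\le C\int|g(y,x)||g(x,y')|\,\nu(dx)+C\varepsilon^2/K .$$
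The supremum of this kernel is $O(\varepsilon^2)$ by the middle expression. Its weighted row integrals are $O(\varepsilon^2)$ by two applications of the row bound for $g$. The combined sample therefore attains $g+e(g)$, where $e(g)$ is symmetric and $\|e(g)\|\le C\|g\|^2$.

Now put $g_0=2g$ and $g_{i+1}=-2e(g_i)$. If $\varepsilon_0$ is small, the norms decrease geometrically. A mixture of the corresponding samples attains
$$\sum_{i\ge0}2^{-i-1}\big(g_i+e(g_i)\big)=g.\qquad\square$$

*Proof of the lower bound in Theorem 2.4 for $k=2$.* We define the chains, bound the kernel of their mixture, and cancel it with Lemma 8.1.

Put $\tau=\min\{t,1\}$, $\theta_*=\tau/\sqrt H$, and $\delta=\tan\theta_*$. Let $\alpha=(a,b)$ range over integer pairs with
$$0\le a<\lfloor\ell/\theta_*\rfloor,\qquad H/5\le b\le H/4 .$$
The number of pairs has order $H\max\{t,1\}$. For a small absolute constant $c_0$, set
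$$r_b=\sqrt{2b},\qquad\Lambda_b=Ke^{-b}/\sqrt H,\qquad n=n_b=\lfloor c_0\Lambda_b\tau^{1/3}\rfloor.$$
Since $\tau\ge K^{-2}$, we have $2\le n\le K/2$ for large $K$.

*The chains.* Fix $\alpha$, and rotate the coordinates $(V,A)$ so that the $V$-axis has angle $a\theta_*$. The lines $V+sA$, $0\le s\le\delta$, then describe the arc $[a\theta_*,(a+1)\theta_*]$. Define the cap
$$\mathcal C_\alpha=\{V>r_b\}\cup\{V+\delta A>r_b\}\subset O .$$
Choose independent uniform variables
$$V_0\in[r_b+\delta,\ r_b+\delta+H^{-1/2}],\qquad s_0\in[0,\delta/2],\qquad A_i\in\Big[\frac{2i-2}{2n},\frac{2i-1}{2n}\Big],\quad1\le i\le n.$$
The chain consists of the points $(V_i,A_i)$ with
$$V_i=V_0-s_0A_i-\delta A_i^2/4 .$$
They lie in the box $\mathcal B_\alpha=(r_b,r_b+3H^{-1/2}]\times[0,1]\subset\mathcal C_\alpha$.

The score $V_i+sA_i$ is a strictly concave quadratic in $A_i$. So line $i$ is the unique highest chain line at $s=s_0+\delta A_i/2\in(0,\delta)$, and no three chain lines meet. On $[0,\delta]$ the chain lines stay above $r_b$, while lines from outside $\mathcal C_\alpha$ do not exceed $r_b$. If the cap contains only the chain, there are at least $n-1$ switches.

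Let $h$ be the intensity of chain points relative to $\nu$, and $h_2$ the intensity of ordered distinct pairs relative to $\nu^{\otimes2}$. On $\mathcal B_\alpha$ we have $b\le|z|^2/2\le b+3$, so $\nu$ has Lebesgue density of order $\Lambda_b\sqrt H$ there. The Lebesgue intensity of chain points is at most $2n\sqrt H$. For pairs, the map $(V_0,s_0)\mapsto(V_i,V_j)$ has Jacobian $|A_i-A_j|\ge1/(2n)$, so the Lebesgue intensity is at most $16n^3\sqrt H/\delta$. For small $c_0$, it follows that
$$h\le\mathbf 1_{\mathcal B_\alpha},\qquad h_2\le C\Lambda_b\mathbf 1_{\mathcal B_\alpha\times\mathcal B_\alpha},\qquad\int h_2(x,y)\,\nu(dy)=(n-1)h(x)\le\Lambda_b\mathbf 1_{\mathcal B_\alpha}(x). \tag{8.1}$$

*Correcting the marginals.* On $O$, put $o=1-\mathbf 1_{\mathcal C_\alpha}$ and $D=h-\mathbf 1_{\mathcal C_\alpha}$. Define two samples, with densities taken relative to $\mu$ on $O$ and all remaining mass placed at the origin:

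- $\mathsf A_\alpha$ consists of the chain and $K-n$ independent points of density $\frac K{K-n}\,o$.
- $\mathsf B_\alpha$ consists of $K$ independent points of density $1-D$.

Their one-point densities are $1+D$ and $1-D$. Their pair densities are
$$\frac K{K-1}\Big[(1+D)^{\otimes2}+h_2-h^{\otimes2}-\frac{o^{\otimes2}}{K-n}\Big]\qquad\text{and}\qquad(1-D)^{\otimes2}.$$
Their equal mixture thus attains a kernel $g_\alpha$ with
$$|g_\alpha|\le C\big(\mathbf 1_{\mathcal C_\alpha\times\mathcal C_\alpha}+h_2+1/K\big). \tag{8.2}$$
For each $\alpha$, use this mixture with probability $\varepsilon/\Lambda_b$. These probabilities sum to at most $\varepsilon$ for large $K$. With the remaining probability use an iid sample. The attained kernel is $g=\varepsilon\sum_\alpha g_\alpha/\Lambda_b$.

*The norm of $g$.* The cap $\mathcal C_\alpha$ lies in the union of two half-planes at distance $r_{b-1}$ from the origin, with normal angles $a\theta_*$ and $(a+1)\theta_*$. Gaussian integration gives
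$$\int_{\mathcal C_\alpha}w\,d\nu\le C\Lambda_be^{b/2}. \tag{8.3}$$
Fix $x$ and put $\zeta=|x|^2/2$. If $x\in\mathcal C_\alpha$, then $b\le\zeta+1$, and the angle between $x$ and one of the two normals is at most $\sqrt{(\zeta-b+1)/(b-1)}$. Either there is only one value of $a$, or the normals are spaced by $H^{-1/2}$. So for each $b$, the point $x$ lies in at most $C\sqrt{\zeta-b+2}$ caps.

In particular, $x$ lies in $O(1)$ boxes in total, and (8.1)–(8.2) give $\sup|g|\le C\varepsilon$. Using (8.3) as well,
$$\int|g(x,y)|\,w(y)\,\nu(dy)\le C\varepsilon\Big(1+\sum_{b\le\zeta+1}\sqrt{\zeta-b+2}\ e^{b/2}\Big)\le C\varepsilon\,w(x).$$
Hence $\|g\|\le\varepsilon_0$ for a small absolute $\varepsilon$.

*Conclusion.* Mix our sample equally with one attaining $-g$, and redraw the points outside $O$. The result is a pairwise independent standard Gaussian sample. Each $\mathsf A_\alpha$ is used with probability $\varepsilon/(4\Lambda_b)$, and redrawing puts no point in its cap. Therefore
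$$S_2(K,\ell)\ge\sum_\alpha\frac{\varepsilon(n_b-1)}{4\Lambda_b}\ge cH\max\{t,1\}\,\tau^{1/3}=cH\max\{t,t^{1/3}\}.\qquad\square$$

*Proof of Corollary 2.5.* The number of hull vertices equals the number of breakpoints of (2.3) around the full circle. A fixed direction is almost surely free of ties. Section 6, applied to $O(\sqrt H)$ arcs, therefore gives both upper bounds. The three-wise lower bound follows from (2.2) on a segment with $\ell=\pi/2$ and from Corollary 2.3. The pairwise lower bound is Theorem 2.4 with $\ell=\pi$. $\square$

## 9 Relation to earlier work, limitations, and outlook

This section identifies the borrowed ideas and the scope of the results.

The switch count, the crossing formulas, the threshold splitting in Section 3, and the uniform and Gaussian marginals used in Section 4 come from [1]. The all-pairs bound is from [6]. Tseran and Montúfar [13] study expected region counts for Maxout networks, including the Gaussian order $\sqrt{\log K}$ in dimension one. Our results answer the dependence question of [1] for $k$-wise independence, and show that its rank laws do not extend below $k=6$ and $k=8$.

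The quantities $v^\pm$ and the estimate (5.1) are due to Benjamini, Gurel-Gurevich, and Peled [2] and to Peled, Yadin, and Yehudayoff [11]. Conditioning on a few variables and applying a moment bound to the rest is standard in min-wise hashing [3, 7] and in derandomized computational geometry [9]. The closest analogue of Corollary 2.3 is the theorem of Knudsen and Stöckel [7]. They show that the worst-case probability that a given key is the minimum of $n$ has order $n^{-1/2}$ for $k=2$, $(\log n)/n$ for $k=3,4$, and $1/n$ for $k\ge5$. A switch density instead concerns a tie at the top, and Lemma 4.1 shows that the conditional bound can then be attained for all pairs and heights at once.

Accumulating a logarithm from disjoint rare events at many scales follows an idea of Pătraşcu and Thorup [10]. The turning argument in Section 6 is the classical device for finding nearly parallel edges of a convex polygon. Lemma 8.1 is related to low-density realizability theorems for point processes [8], although its proof does not use them. We know of no earlier determination of the threshold in Corollary 2.5.

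The constructed laws are worst cases and may depend on the probe. They say nothing about any particular pseudorandom generator. Theorem 2.4 covers only Gaussian marginals, straight probes, fixed $k$, and $\ell\ge K^{-2}$, and all our results concern a single unit. The corresponding fixed-length law in class (D), and the independence thresholds for Gaussian polytopes in higher dimensions, are not settled here.
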